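# Short Proofs for Nonlinear Causal Discovery with Grouped Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models make it possible to learn causal relations among groups of variables from observational data. The approach of Göbler, Windisch and Drton (2025) rests on two theorems: the graph is identifiable unless a certain differential equation holds, and the block update in the pruning step has a closed form. We give short, self-contained proofs of both. Identifiability follows by differentiating one linear identity, and it extends to any number of groups without d-separation. The block update follows by adding two inequalities, without subdifferentials or an analysis of active sets. We also correct a misprinted sign in the differential equation and show that the correction is necessary.

## 1 Introduction

Restricting the way in which noise enters a structural equation can make the causal direction identifiable [Hoyer et al., 2008, Zhang and Hyvärinen, 2009, Peters et al., 2014]. Göbler et al. [2025], henceforth GWD, develop this idea for random vectors. Their Theorem 2.1 establishes identifiability, and their Theorem 3.1 solves the optimization problem by which edges are pruned. Either may be regarded as their main theorem, so we prove both, together with the corollary and proposition that accompany them.

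Existing proofs of identifiability form a quotient of second derivatives of the log-density and then differentiate it. This is the route of Hoyer et al. [2008] for scalars. GWD follow it with a matrix inverse, and Xi et al. [2025] reach the scalar equation from a continuity equation. The passage to more than two nodes uses a separate result on pairs of graphs [Peters et al., 2014, Proposition 29], whose proof goes back to Peters et al. [2011] and analyzes blocked paths. We start from the same relation between second derivatives, and we keep from Peters et al. the ideas of removing sinks and choosing a youngest node. We combine these with the known fact that the score at a sink is a function of its noise [Rolland et al., 2022, Montagna et al., 2023].

The block update extends formulas of Fornasier and Rauhut [2008] and Liu et al. [2008]. GWD derive it from stationarity conditions, using five lemmas and three cases. For the related proximal map of the sup-norm there are two standard approaches. One combines the decomposition of Moreau [1965] with projection onto a simplex, for which Wang and Carreira-Perpiñán [2013] give a simple proof from the KKT conditions. The other reduces the problem to minimizing a piecewise quadratic function of one variable [Chen and Ye, 2011, Linehan and Balan, 2024]. We verify the answer directly and need neither reduction.

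Our contributions are as follows:

- We prove bivariate identifiability without differentiating an inverse or computing any derivative of the forward model. The same calculation and a short induction give the multivariate result.
- We prove the block update by expanding a square and applying the Cauchy–Schwarz inequality. The orthogonality assumption is imposed only at the solution.

Section 2 states the identifiability results, Section 3 states the block update, and Section 4 concludes. The proofs are in Appendices A and B, and they use no result from the works cited above. Appendix C contains two examples. The condition, theorems, corollary and proposition carry the same numbers as in GWD.

## 2 Methodology

### 2.1 Prerequisites

Let $[p]=\{1,\dots,p\}$ and $\mathbf X=(\mathbf X_1,\dots,\mathbf X_p)$, where $\mathbf X_g$ takes values in $\mathbb R^{d_g}$. We write $\mathbf X_{-j}$ for all groups but the $j$-th. In a directed acyclic graph (DAG) on $[p]$, the parents and non-descendants of $g$ are $pa(g)$ and $nd(g)$, with $g\notin nd(g)$. A *sink* is a node without children. Jacobians and Hessians are denoted by $\mathbf J$ and $\mathbf H$.

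**Definition 1.** A *group additive noise model* (GANM) consists of a DAG and equations

$$
\mathbf X_g=f_g(\mathbf X_{pa(g)})+\mathbf N_g,\qquad g\in[p],
$$

where the $f_g$ are $C^3$ and the $\mathbf N_g$ are jointly independent with strictly positive densities. It is *causally minimal* if no $f_g$ is constant in one of its parent groups.

The data-generating model has graph $\mathcal G_0$, distribution $P_{\mathbf X}$ and log-density

$$
\log p_{\mathbf X}(\mathbf x)=\sum_{g\in[p]}\nu_g\bigl(\mathbf x_g-f_g(\mathbf x_{pa(g)})\bigr),\qquad \nu_g=\log p_{\mathbf N_g}. \tag{1}
$$

Its $\nu_g$ are taken to be $C^3$, as is implicit in the differential equation of GWD. The graph $\mathcal G_0$ is *identifiable* if every causally minimal GANM with distribution $P_{\mathbf X}$ has graph $\mathcal G_0$. GWD also require the functions to be nonlinear, which we will not need.

### 2.2 Identifiability for grouped data

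Consider the bivariate model $\mathbf X_j=\mathbf N_j$, $\mathbf X_g=f(\mathbf X_j)+\mathbf N_g$. Write $(x,y)$ for $(\mathbf x_j,\mathbf x_g)$ and $\pi(x,y)$ for the joint log-density. Set

$$
A=D_x\nabla_x\pi\in\mathbb R^{d_j\times d_j},\qquad B=D_y\nabla_x\pi\in\mathbb R^{d_j\times d_g},
$$

and let $\partial_k$ be the derivative in the $k$-th coordinate of $x$.

**Condition 1.** The log-density $\pi$ does not solve

$$
(\partial_kA)\,A^{-1}B=\partial_kB\qquad\text{for all }k\in[d_j]. \tag{2}
$$

That is, (2) fails at some point at which it is defined.

*Remark.* Equation (2) is the equation that GWD derive in their Appendix A.1. They then substitute $\pi=\xi(x)+\nu(y-f(x))$, for which $A=\mathbf H_\xi-M$ with $M=\mathbf H_f[\nabla\nu]-\mathbf J_f^\top\mathbf H_\nu\mathbf J_f$. This turns (2) into

$$
(\partial_k\mathbf H_\xi)\,A^{-1}B=\partial_kB+(\partial_kM)\,A^{-1}B. \tag{3}
$$

Their printed Condition 1 has a minus sign before the last term. This is a misprint, since the theorem would be false with that sign. Their proof also treats $A$ as invertible everywhere, whereas we use invertibility at one point. Appendix C illustrates both issues.

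**Theorem 2.1.** *If a causally minimal bivariate GANM satisfies Condition 1, then its graph is identifiable.*

The idea is that a backward model with function $\varphi$ forces $B=-A\,\mathbf J_\varphi(y)$. The coefficient does not depend on $x$, so the relation survives differentiation in $x$. The saving over earlier proofs comes from differentiating before solving for this coefficient.

**Corollary 1.** *Consider a causally minimal GANM on $p$ groups. Suppose that for each edge $j\to g$ of $\mathcal G_0$ and each set $S$ with*

$$
pa(g)\setminus\{j\}\subseteq S\subseteq nd(g)\setminus\{j\} \tag{4}
$$

*there is a value $\mathbf x_S$ at which the conditional density of $(\mathbf X_j,\mathbf X_g)$ given $\mathbf X_S=\mathbf x_S$ is defined and satisfies Condition 1. Then $\mathcal G_0$ is identifiable.*

Both results are proved in Appendix A. Neither requires the competing model to satisfy Condition 1.

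## 3 Simultaneous Sparse Backfitting

The pruning step of GWD fits a sparse additive model with $K$ responses, one predictor group at a time. Fix a predictor group with coordinates $X_1,\dots,X_d$, and let $R_1,\dots,R_K$ be the centered, square-integrable partial residuals.

Let $\mathcal H_h$ be the Hilbert space of centered, square-integrable functions of $X_h$, and put $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_d$. A candidate update is $f=(f_1,\dots,f_K)\in\mathcal H^K$ with $f_k=(f_{k,h})_{h\in[d]}$. Thus

$$
\|f_k\|^2=\sum_h\mathbb E[f_{k,h}^2],\qquad \langle f,f'\rangle=\sum_{k,h}\mathbb E[f_{k,h}f'_{k,h}].
$$

For a regularization parameter $\lambda>0$ and $\tau=\lambda\sqrt d$, the block problem is to minimize

$$
F(f)=L(f)+\tau\Phi(f),\qquad 
L(f)=\frac12\sum_k\mathbb E\Bigl[\Bigl(R_k-\sum_hf_{k,h}\Bigr)^2\Bigr],\qquad 
\Phi(f)=\max_k\|f_k\|. \tag{5}
$$

Write $P_h=\mathbb E[\,\cdot\mid X_h]$, $z_k=(P_hR_k)_{h\in[d]}\in\mathcal H$ and $s_k=\|z_k\|$. Label the responses so that $s_1\ge\dots\ge s_K$. The orthogonality assumption of GWD is

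$$
P_hf_{k,h'}=0\qquad\text{for all }k\text{ and all }h\ne h'. \tag{6}
$$

**Theorem 3.1.** *Let $m^*$ be any index attaining*

$$
\theta=\max_{m\in[K]}\frac1m\Bigl(\sum_{k\le m}s_k-\tau\Bigr).
$$

*Put $t=\max(\theta,0)$ and, with the convention $0/0=0$,*

$$
f_k^*=\begin{cases}t\,z_k/s_k,&k\le m^*,\\ z_k,&k>m^*.\end{cases}
$$

*Every minimizer of (5) that satisfies (6) equals $f^*$. Conversely, if $f^*$ satisfies (6), then it is a minimizer.*

*Remark.* One may assume (6) for all candidates or only for the solution, and the theorem covers both readings. Under the first, it gives existence and uniqueness. The second is weaker. Under it, $L$ may have cross terms, so completing the square does not reduce (5) to the proximal problem mentioned in the introduction.

The criterion for deleting an edge needs no orthogonality.

**Proposition 1.** *The zero vector minimizes (5) if and only if $\sum_ks_k\le\tau$. In that case it is the only minimizer.*

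Both results are proved in Appendix B.

## 4 Conclusions

The two theorems of GWD have elementary proofs. Identifiability needs only the chain rule, applied to the score at a sink of the competing model. The block update needs only the Cauchy–Schwarz inequality and a comparison along one line segment.

We have not classified the vector-valued solutions of (2), and we do not obtain a closed form for a nonzero block when (6) fails. Both are natural subjects for further work.

## A Proofs of Identifiability

Suppose that $j$ is a sink in some GANM with distribution $P_{\mathbf X}$. Let $\varphi$ be its structural function, viewed as a function of $\mathbf x_{-j}$. Since $\mathbf X_{-j}$ is a function of the other noise vectors, it is independent of $\mathbf X_j-\varphi(\mathbf X_{-j})$. We record two routine consequences.

**(i)** *There is a $C^2$ function $\sigma$ such that $\nabla_{\mathbf x_j}\log p_{\mathbf X}(\mathbf x)=\sigma(\mathbf x_j-\varphi(\mathbf x_{-j}))$ for all $\mathbf x$.*

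The independent pair has the positive $C^3$ density $q(v,w)=p_{\mathbf X}(v+\varphi(w),w)$. Independence gives $q(v,w)q(v',w')=q(v,w')q(v',w)$ almost everywhere, and hence everywhere by continuity. Take $\sigma(v)=\nabla_v\log q(v,0)$.

**(ii)** *If $j$ is a sink in two causally minimal GANMs for $P_{\mathbf X}$, then it has the same parents in both.*

In either model, the law of $\mathbf X_j$ given $\mathbf X_{-j}=w$ is the noise law translated by $\varphi(w)$. Distinct translations of a probability law give distinct laws. So the two structural functions differ by a constant, almost everywhere and hence everywhere. They therefore depend on the same groups.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $\pi$ be $C^3$ with $\nabla_x\pi(x,y)=\sigma(x-\varphi(y))$, where $\sigma$ and $\varphi$ are differentiable. Then (2) holds wherever $A$ is invertible.*

*Proof.* By the chain rule, $A=\mathbf J_\sigma(x-\varphi(y))$ and

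$$
B=-A\,\mathbf J_\varphi(y),\qquad\text{hence}\qquad \partial_kB=-(\partial_kA)\,\mathbf J_\varphi(y).
$$

Where $A$ is invertible, the first identity gives $-\mathbf J_\varphi(y)=A^{-1}B$. Substitute this into the second. ∎

*Proof of the theorem.* Let $\mathcal G_0$ be $j\to g$. Both other DAGs on two nodes have $j$ as a sink. If either carried a GANM for $P_{\mathbf X}$, then (i) and Lemma A.1 would contradict Condition 1.

GWD also allow $\mathcal G_0$ to be empty. The head of any edge in a competing graph would then be a sink in both models, with different parents, contrary to (ii). ∎

### A.2 Proof of Corollary 1

*Proof.* We use induction on $p$, the case $p=1$ being trivial. Let $\mathcal G'$ be the graph of another causally minimal GANM for $P_{\mathbf X}$, and let $j$ be a sink of $\mathcal G'$.

Suppose that $j$ has a child in $\mathcal G_0$. In a topological order of $\mathcal G_0$, let $g$ be the last child of $j$. Let $S$ consist of the nodes before $g$ other than $j$, and $T$ of the nodes after $g$. Then $S$ satisfies (4). Fix the value $\mathbf x_S$ supplied by the hypothesis, and let $\pi(\mathbf x_j,\mathbf x_g)$ be the corresponding conditional log-density.

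The set $S\cup\{j,g\}$ is an initial segment of the order. Hence $\pi$ is, up to a constant, the sum of the terms of (1) indexed by this set. The remaining terms do not involve $\mathbf x_j$, because $T$ contains no child of $j$. Fixing any $\mathbf x_T$ and applying (i) to the competing model gives

$$
\nabla_{\mathbf x_j}\pi(\mathbf x_j,\mathbf x_g)=\nabla_{\mathbf x_j}\log p_{\mathbf X}(\mathbf x)=\sigma\bigl(\mathbf x_j-\varphi(\mathbf x_S,\mathbf x_g,\mathbf x_T)\bigr).
$$

By Lemma A.1, this contradicts Condition 1.

So $j$ is a sink of both graphs, and by (ii) it has the same parents in both. Deleting it leaves two causally minimal GANMs for $\mathbf X_{-j}$. The hypothesis is inherited, since parents and descendant relations among the remaining nodes are unchanged. By induction the remaining graphs agree, and so $\mathcal G'=\mathcal G_0$. ∎

## B Proof of Backfitting Update

The argument uses two standard devices. The threshold is the one familiar from projection onto a simplex [see Condat, 2016]. Adding two variational inequalities is the usual way to compare proximal points [Moreau, 1965].

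### B.1 Proof of Theorem 3.1

*Proof.* **An inequality at $f^*$.** By the definition of $\theta$, the partial sums $\sum_{k\le m}(s_k-\theta)$, $0\le m\le K$, attain their maximum $\tau$ at $m=m^*$. Their terms are nonincreasing, so they are nonnegative up to $m^*$ and nonpositive afterwards. As $s_k\ge0$, it follows that $s_k\ge t$ for $k\le m^*$ and $s_k\le t$ for $k>m^*$. In particular, $\Phi(f^*)=t$.

Put $r=z-f^*$. Then $r_k=(s_k-t)z_k/s_k$ for $k\le m^*$, and $r_k=0$ otherwise. Hence

$$
\sum_k\|r_k\|=\sum_{k\le m^*}(s_k-t)\le\tau,\qquad\text{with equality if }t>0.
$$

Therefore $\langle r,f^*\rangle=t\sum_k\|r_k\|=\tau\Phi(f^*)$, while Cauchy–Schwarz gives $\langle r,f\rangle\le\tau\Phi(f)$. Subtracting,

$$
\langle z-f^*,\,f-f^*\rangle\le\tau\bigl(\Phi(f)-\Phi(f^*)\bigr)\qquad\text{for all }f\in\mathcal H^K. \tag{7}
$$

**An inequality at the minimizer.** If $f$ satisfies (6), then $P_h(R_k-\sum_{h'}f_{k,h'})=z_{k,h}-f_{k,h}$. For any $\delta\in\mathcal H^K$, expanding the square and using the tower property therefore gives

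$$
L(f+\delta)=L(f)-\langle z-f,\delta\rangle+\Gamma(\delta),\qquad \Gamma(\delta)=\frac12\sum_k\mathbb E\Bigl[\Bigl(\sum_h\delta_{k,h}\Bigr)^2\Bigr]. \tag{8}
$$

Suppose that $f$ is also a minimizer, and take $\delta=f^*-f$. For $0<\varepsilon\le1$, equation (8) and the convexity of $\Phi$ yield

$$
0\le\frac{F(f+\varepsilon\delta)-F(f)}{\varepsilon}\le-\langle z-f,\delta\rangle+\varepsilon\,\Gamma(\delta)+\tau\bigl(\Phi(f^*)-\Phi(f)\bigr).
$$

Letting $\varepsilon\to0$,

$$
\langle z-f,\,f^*-f\rangle\le\tau\bigl(\Phi(f^*)-\Phi(f)\bigr). \tag{9}
$$

The sum of (7) and (9) is $\|f-f^*\|^2\le0$, so $f=f^*$.

Conversely, if $f^*$ satisfies (6), then (8) at $f^*$ and (7) give $F(f)-F(f^*)\ge\Gamma(f-f^*)\ge0$ for all $f$. ∎

### B.2 Proof of Proposition 1

*Proof.* The zero vector always satisfies (6). If it is a minimizer, then $f^*=0$ by Theorem 3.1. Hence $\theta\le t=\Phi(f^*)=0$, and taking $m=K$ in the definition of $\theta$ gives $\sum_ks_k\le\tau$.

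Conversely, let $\sum_ks_k\le\tau$. Then $\langle z,f\rangle\le\tau\Phi(f)$ for all $f$, so (8) at zero gives $F(f)-F(0)\ge\Gamma(f)\ge0$. Thus zero is a minimizer. Any minimizer $f$ has $\Gamma(f)=0$, that is, $\sum_hf_{k,h}=0$ almost surely for each $k$. Then $L(f)=L(0)$, which forces $\Phi(f)=0$. ∎

## C Additional Results

The following examples explain the form of Condition 1. They are not used in the proofs.

**The sign in (3).** Let $(X,Y)$ be a pair of scalars with log-density

$$
\pi(x,y)=c+x+y-e^x-e^y-e^{x+y},
$$

where $c$ is the normalizing constant. This is a distribution of Arnold and Strauss [1988] on the logarithmic scale. Reversible models of this type appear in Zhang and Hyvärinen [2009]. With

$$
f(x)=-\log(1+e^x),\qquad \nu(u)=u-e^u,\qquad \xi(x)=c+\nu(x)+f(x),
$$

we have $\pi=\xi(x)+\nu(y-f(x))$. By symmetry, also $\pi=\xi(y)+\nu(x-f(y))$. There are thus smooth, nonlinear, causally minimal models in both directions.

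At the origin, $A=-2$ and $B=\partial_xB=-1$. Since $f'''(0)=0$, we also have $\xi'''=-1$ and $\partial_xM=\xi'''-\partial_xA=1$ there. Equation (3) reads $-\tfrac12=-1+\tfrac12$, as it must. With the printed sign it would read $-\tfrac12=-1-\tfrac12$. The model would then satisfy the condition without being identifiable.

**Singular points.** Let $W$ be independent of $(X,Y)$ with density proportional to $e^{-w^4}$, and put $\mathbf U=(X+W,\,X-W)$. The pair $(\mathbf U,Y)$ follows a GANM in each direction, with functions

$$
u\mapsto f\bigl((u_1+u_2)/2\bigr)\qquad\text{and}\qquad y\mapsto\bigl(f(y),f(y)\bigr).
$$

Its matrix $A$ is congruent to $\operatorname{diag}(\partial_x^2\pi,\,-12w^2)$ and is singular where $u_1=u_2$. Smoothness therefore does not make $A$ invertible everywhere, and a point at which (2) is undefined cannot count as a failure of (2).
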